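# Convergence of packetized multi-horizon MPC over lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider remote model predictive control (MPC) of a disturbance-free linear plant with polytopic constraints over a lossy network. Mingoia, Pezzutto, Barbosa and Umsonst reduce the bandwidth of such a loop with a multi-horizon prediction grid and a lower communication rate, and prove tracking of constant references for uniform grids. We show that this restriction cannot be dropped for their algorithm: for every non-uniform grid, and every transmission period not exceeding the packet length, there is a plant on which it fails to converge without any packet loss. We then show that a closed-form line search in the cloud restores convergence for every grid and every rate, with the same optimization problem and packet size. Along every loss sequence, the distance to the best steady state in the usual tightened set decays geometrically in the number of accepted packets. With a modified acceptance rule, it suffices that each link delivers infinitely many packets. We also give a plant-dependent threshold above which the line search is unnecessary.

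## I. Introduction

Cellular networks make it possible to move a controller from the plant to a server, at the price of lost and late packets. Packetized MPC copes with losses by sending a sequence of future inputs, which the actuator stores [4]. Constrained tracking without a bound on the losses was obtained in [2] and extended to disturbed plants in [3]. To save bandwidth, Mingoia et al. [1] combine this architecture with less frequent transmissions and with multi-horizon MPC (MH-MPC) [5], whose prediction steps grow along the horizon. They prove constraint satisfaction for every horizon division, but their tracking theorem [1, Thm. 2] requires a uniform one. It gives no rate and, like [2], [3], it needs infinitely many uplink successes that are immediately followed by a downlink success.

Other work on coarse grids establishes feasibility without stability [6], leaves such guarantees open [7], or obtains stability through dissipativity [8], shifting blocking patterns [9] or a stored fallback sequence [10]. The method closest to ours is that of Schildbach et al. [11], who stabilize suboptimal MPC by an optimal convex combination of the new input sequence and the shifted old one; see also [12]. We use the same device. For a fixed target, however, the old sequence already converges. In tracking it leads to an artificial steady state, so a non-increasing cost does not prevent the loop from stalling away from the reference. Our main task is to exclude this when the optimizer and the line search use different costs and packets arrive at arbitrary times.

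For a disturbance-free linear plant and a constant reference, we obtain the following results.

1. With the line search, the error decays geometrically in the number of accepted packets, for every horizon division and communication rate (Theorem 2). For uniform horizons the line search is inactive, so this recovers [1, Thm. 2] and adds a rate.
2. With a cautious acceptance rule, convergence only needs infinitely many deliveries on each link, in any order (Theorem 2).
3. Without the line search, convergence holds if the packet length or the transmission period exceeds a plant-dependent threshold (Theorem 3). It fails on some plant for every non-uniform division and every period up to the packet length (Theorem 4).
4. If the actuator can simulate the model, the terminal constraint can be moved to the end of the coarse horizon (Theorem 5).

Section II states the problem and Section III collects background. Section IV analyzes one line-search update. Section V presents the networked algorithm and the theorems. Section VI gives analytical examples, and Section VII concludes.

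*Notation:* We write $\|v\|_M^2=v^\top Mv$, and $\|\cdot\|$ is the Euclidean or $\ell^2$ norm. Stacked vectors are written $(x,u)$. Closed-loop signals carry a subscript, as in $x_t$, and predictions an argument, as in $x(k)$.

## II. Problem Definition

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U, \tag{1}$$
where $\mathcal X$ and $\mathcal U$ are compact polytopes with the origin in their interiors. A smart actuator measures $x_t$ and selects $u_t$. The controller and the estimator run in the cloud.

Let $n\ge1$ be the transmission period. The cloud sends a packet $U_t$ when $t$ is a multiple of $n$, and the actuator sends $X_{t-1}$ just before. We set $\theta_t=1$ if $U_t$ reaches the actuator by time $t$, and $\gamma_{t-1}=1$ if $X_{t-1}$ arrives in time for the computation of $U_t$. In all other cases these variables are zero. As in [1, Thm. 1], the analysis starts at a successful exchange: $\gamma_{-1}=\theta_0=1$, and the cloud knows $x_0$.

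**Assumption 1.** Each link delivers infinitely many packets: $\sum_t\gamma_t=\infty$ and $\sum_t\theta_t=\infty$.

This is strictly weaker than the condition used in [1]–[3], namely
$$\textstyle\sum_t\gamma_{t-1}\theta_t=\infty. \tag{2}$$

**Problem 1.** For any horizon division and any $n$, enforce the constraints in (1) under all losses, and track a constant reference $r$ under Assumption 1.

## III. Preliminaries

### A. Tracking of steady states

Following [13], we fix $\sigma\in(0,1)$, which may be arbitrarily close to one, and use the tightened set of steady states
$$\mathcal Z=\{z=(\bar x,\bar u)\in\sigma(\mathcal X\times\mathcal U):\ \bar x=A\bar x+B\bar u\}.$$
The stage cost is $\ell_z(x,u)=\|x-\bar x\|_Q^2+\|u-\bar u\|_R^2$, and the ancillary law is
$$u=\bar u+K(\bar x-x). \tag{3}$$
The next assumption is that of [1], with the sign convention of (3). It holds throughout.

**Assumption 2.** The weights $Q,R,T$ are positive definite, $A_K=A-BK$ has spectral radius below one, and $P=A_K^\top PA_K+Q+K^\top RK$.

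Fix $\kappa,\tau\ge1$ with $P\preceq\kappa Q$ and $P\preceq\tau T$, and $\mu>0$ with $Q,T\succeq\mu I$.

Let $z^*=(x^*,u^*)$ minimize $\|\bar x-r\|_T$ over $\mathcal Z$. Thus $x^*=r$ whenever $r$ is the state of a pair in $\mathcal Z$. The normalized offset cost is convex, and the projection inequality gives
$$\Phi(z):=\|\bar x-r\|_T^2-\|x^*-r\|_T^2\ \ge\ \|\bar x-x^*\|_T^2. \tag{4}$$

### B. Multi-horizon MPC

A division $H=[h_1,h_2,\dots]$ consists of $h_1$ steps of length one, then $h_2$ steps of length two, and so on. We write $h=h_1\ge1$, $N=\sum_ih_i$ and $L=\sum_i ih_i$, and denote the length of step $k$ by $i_k$. The division is *uniform* if $N=h$. A step of length $i$ holds the input constant, so its matrices are $A_i=A^i$ and $B_i=\sum_{j<i}A^jB$.

The optimal cost of the coarse tail is
$$W(x,z)=\min\ \sum_{k=h}^{N-1}i_k\,\ell_z(x(k),u(k))+\|x(N)-\bar x\|_P^2,$$
subject to $x(h)=x$ and $x(k+1)=A_{i_k}x(k)+B_{i_k}u(k)$, with all these states in $\mathcal X$ and inputs in $\mathcal U$. Let $\mathcal X^{(2)}\subseteq\mathcal X$ be the set of $x$ for which this problem is feasible. The first term of the cost gives
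$$\|x-\bar x\|_P^2\le\kappa W(x,z). \tag{5}$$
For a uniform division, $W(x,z)=\|x-\bar x\|_P^2$.

Let $\Omega$ be the set of $(x,z)$ with $z\in\mathcal Z$ from which (3) keeps the state in $\mathcal X^{(2)}$ and the input in $\mathcal U$ at all times. This is the set $\mathcal O_\infty^{MH}$ of [1] with the standard tightening. It is closed, convex and invariant under (3).

A *plan* is a tuple $\pi=(u(0),\dots,u(h-1),z)$. From $x(0)=x$ it generates an infinite trajectory of (1), with (3) applied for $k\ge h$. Along it we write $e(k)=x(k)-\bar x$ and $\ell(k)=\ell_z(x(k),u(k))$. The plan is *admissible at $x$* if $(x(k),u(k))\in\mathcal X\times\mathcal U$ for $k<h$ and $(x(h),z)\in\Omega$. The admissible plans at $x$ form a compact convex set.

Up to an additive constant, the MH-MPC problem of [1] is
$$\mathcal P(x,r):\qquad V(x)=\min_{\pi\text{ admissible at }x}\ G(x,\pi)+\Phi(z),$$
$$G(x,\pi)=\sum_{k<h}\ell(k)+W(x(h),z).$$

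**Proposition 1.** There are $\varepsilon>0$ and $b\ge1$, independent of $h_1$ and $n$, with the following property. If $z\in\mathcal Z$ and $\|x-\bar x\|_P\le\varepsilon$, then $(x,z)\in\Omega$, and the trajectory of (3) from $x$ satisfies
$$\sum_{k<j}\ell(k)+W(x(j),z)\le b\|x-\bar x\|_P^2\qquad\text{for all }j\ge0. \tag{6}$$

*Proof.* The set $\mathcal Z$ has positive distance from the boundary of $\mathcal X\times\mathcal U$. Holding the input $\bar u$ along the tail produces the errors $A^j(x-\bar x)$ with $j\le L-h$. For small $\varepsilon$, uniformly in $z$, this tail is feasible and the input (3) lies in $\mathcal U$. The tail costs at most $b\|x-\bar x\|_P^2$ for some $b\ge1$.

The ellipsoid $\|x-\bar x\|_P\le\varepsilon$ is invariant under (3), so $(x,z)\in\Omega$. By Assumption 2, the left side of (6) is at most $\|e(0)\|_P^2+(b-1)\|e(j)\|_P^2\le b\|e(0)\|_P^2$. ∎

## IV. Multi-horizon MPC for tracking with a line search

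The tail priced by $G$ is never executed, because the actuator switches to (3) after $h$ steps. We therefore introduce the cost of the trajectory that a plan actually generates. The sequence
$$y(x,\pi)=\big(Q^{1/2}e(k),\,R^{1/2}(u(k)-\bar u)\big)_{k\ge0}$$
depends linearly on $(x,\pi)$. Define
$$E(x,\pi)=\|y(x,\pi)\|^2=\sum_{k<h}\ell(k)+\|e(h)\|_P^2,\qquad J(x,\pi)=E(x,\pi)+\Phi(z). \tag{7}$$
By (4) and (5), admissible plans satisfy
$$E\le\kappa G,\qquad \|x-x^*\|^2\le\tfrac2\mu J. \tag{8}$$

The *shift* $S\pi$ drops $u(0)$ and appends $u(h)$. It is admissible at $x(1)$ by invariance of $\Omega$, and it generates the remainder of the same trajectory. Hence
$$J(x(1),S\pi)=J(x,\pi)-\ell(0). \tag{9}$$

Let $\pi$ be admissible at $x$, and let $\pi^\circ$ be any solution of $\mathcal P(x,r)$. The *direct update* of [1] replaces $\pi$ by $\pi^+=\pi^\circ$. The *line-search update* minimizes
$$f(\lambda)=J\big(x,(1-\lambda)\pi+\lambda\pi^\circ\big)$$
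over $[0,1]$. With $y=y(x,\pi)$ and $y^\circ=y(x,\pi^\circ)$, the function $f$ is quadratic with leading coefficient $c=\|y^\circ-y\|^2+\|\bar x^\circ-\bar x\|_T^2$. The update is therefore
$$\pi^+=(1-\lambda^*)\pi+\lambda^*\pi^\circ,\qquad \lambda^*=\operatorname{proj}_{[0,1]}\Big(\frac12+\frac{f(0)-f(1)}{2c}\Big), \tag{10}$$
with $\lambda^*=1$ if $c=0$. It requires three sums of the form (7), and $\pi^+$ is admissible by convexity. For a uniform division $E=G$, so $\lambda^*=1$ and the two updates coincide.

For a cost level $\bar J>0$, put
$$\beta=\min\Big\{\frac1{8b\tau},\ \frac{\varepsilon}{2\sqrt{\tau\bar J}}\Big\}.$$
The next proposition is the familiar argument of moving the artificial steady state toward the target [13], [14].

**Proposition 2.** Let $z\in\mathcal Z$, $\Phi(z)\le\bar J$ and $\|x-\bar x\|_P^2\le\beta^2\tau\Phi(z)$. Then $\mathcal P(x,r)$ is feasible and $V(x)\le(1-\beta/2)\Phi(z)$.

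*Proof.* Let $z'=(1-\beta)z+\beta z^*\in\mathcal Z$. Convexity gives $\Phi(z')\le(1-\beta)\Phi(z)$, and (4) gives $\|\bar x-\bar x'\|_P^2\le\beta^2\tau\Phi(z)$. Thus
$$\|x-\bar x'\|_P^2\le4\beta^2\tau\Phi(z)\le\varepsilon^2.$$
By Proposition 1, applying (3) for $z'$ defines an admissible plan. Its cost is at most $(4b\tau\beta^2+1-\beta)\Phi(z)\le(1-\beta/2)\Phi(z)$. ∎

The direction $\pi^\circ-\pi$ need not be a descent direction for $J$. The following estimate shows that the line search can make little progress only if the transient cost $E$ is a fixed fraction of $J$.

**Proposition 3.** Let $\pi$ be admissible at $x$ with $J(x,\pi)\le\bar J$. Let $\pi^+$ be given by (10), and put $\Delta=J(x,\pi)-J(x,\pi^+)$. Then
$$\|y(x,\pi^+)-y(x,\pi)\|^2\le\Delta, \tag{11}$$
$$J(x,\pi)\le33\kappa\beta^{-2}\big(E(x,\pi)+\Delta\big). \tag{12}$$

*Proof.* Optimality on $[0,1]$ gives $\lambda^*f'(\lambda^*)\le0$. Hence
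$$\Delta=-\lambda^*f'(\lambda^*)+c(\lambda^*)^2\ge\|\lambda^*(y^\circ-y)\|^2,$$
which is (11).

Write $E=E(x,\pi)$ and $\varphi=\Phi(z)$. In the first case, $\|x-\bar x\|_P^2>\beta^2\tau\varphi$. Since $\|x-\bar x\|_P^2\le\kappa E$, we get $\varphi\le\kappa\beta^{-2}E$, and (12) follows.

In the remaining case Proposition 2 applies and gives
$$G(x,\pi^\circ)+\Phi(z^\circ)\le(1-\beta/2)\varphi.$$
Both terms are nonnegative. So $\Phi(z^\circ)\le(1-\beta/2)\varphi$ and, by (8), $\|y^\circ\|^2\le\kappa\varphi$. For $\lambda\in[0,1]$, convexity of $\Phi$ now yields
$$f(\lambda)\le2E+2\lambda^2\kappa\varphi+(1-\lambda\beta/2)\varphi.$$
Take $\lambda=\beta/(8\kappa)$. Since $f(0)=E+\varphi$,
$$\Delta\ge f(0)-f(\lambda)\ge\frac{\beta^2}{32\kappa}\varphi-E.$$
Thus $\varphi\le32\kappa\beta^{-2}(E+\Delta)$, and adding $E$ proves (12). ∎

## V. Convergent control over lossy networks

### A. Information sent over the network

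The packets have the format used in [1]:
$$U_t=\{\pi^+,q_t\},\qquad X_t=\{x_t,s_t\}.$$
Here $q_t$ is the time stamp of the latest plant packet received by the cloud, and $s_t\le t$ is the time of the latest accepted control packet. The initial packet carries a solution $\pi_0$ of $\mathcal P(x_0,r)$, and $s_0=0$.

For $t\ge1$, let $\pi_t^-=S\pi_{t-1}$ be the plan carried over from the previous instant. The active plan $\pi_t$ is the plan in $U_t$ if that packet is accepted, and $\pi_t^-$ otherwise.

### B. Cloud components: Controller & Estimator

The cloud stores the plans it sends and keeps an estimate $(\hat x,\hat\pi)$ of the state and the active plan. We consider two protocols. The *optimistic* one, used in [1], [2], presumes that unconfirmed control packets have arrived. The *cautious* one presumes that they were lost. The latter applies the stop-and-wait principle [17]. It is related to the recovery mode of prediction-consistent MPC, which is analyzed in [16] for bounded losses.

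**Algorithm 1.** Initialize $(\hat x,\hat\pi)=(x_0,\pi_0)$ and $q=-1$. For $t=1,2,\dots$:

1. If $\gamma_{t-1}=1$, set $q\leftarrow t-1$ and $(\hat x,\hat\pi)\leftarrow(x_{t-1},\pi_{t-1})$. The plan $\pi_{t-1}$ is recovered from $x_{t-1}$ and the plan sent at time $s_{t-1}$.
2. Set $(\hat x,\hat\pi)\leftarrow(A\hat x+B\hat u(0),S\hat\pi)$.
3. If $n$ divides $t$, solve $\mathcal P(\hat x,r)$, compute the update $\pi^+$ of $\hat\pi$, and send $\{\pi^+,q\}$. Under the optimistic protocol only, also set $\hat\pi\leftarrow\pi^+$.

With the direct update, the optimistic protocol and $n\le h$, this is the scheme of [1]. For $n>h$, the estimate follows (3) once the buffer is exhausted, as the actuator does.

### C. Local components: Smart Actuator & Plant

A received packet $U_t$ is accepted

- under the optimistic protocol, if all control packets with indices in $(q_t,t]$ have arrived;
- under the cautious protocol, if $s_{t-1}\le q_t$.

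The actuator applies the buffered inputs of the last accepted plan, followed by (3). Thus $u_t$ is the first input of $\pi_t$. Let $a_t$ be the number of packets accepted at times $1,\dots,t$.

**Proposition 4.** Under either protocol:

(i) If $U_t$ with $t\ge1$ is accepted, it was computed from $(\hat x,\hat\pi)=(x_t,\pi_t^-)$.

(ii) If $\gamma_{t-1}=\theta_t=1$, then $U_t$ is accepted.

Moreover, under the cautious protocol:

(iii) $a_t\to\infty$ if and only if Assumption 1 holds.

*Proof.* (i) The estimate was set to the true state and plan of time $\max\{q_t,0\}$. Under the cautious protocol, no packet has been accepted since then, so both sides have only shifted. Under the optimistic protocol, all packets in $(q_t,t]$ carry the stamp $q_t$ and have arrived. Each was therefore accepted, and both sides have made the same shifts and replacements.

(ii) Here $q_t=t-1$, so both tests succeed.

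(iii) After an acceptance at time $s$, the cautious test succeeds exactly when $q_t\ge s$. The next accepted packet is thus the first one delivered after the first uplink success at a time $\ge s$. Such a packet always exists under Assumption 1. Conversely, each acceptance requires a new delivery on each link. ∎

### D. Theoretical properties

We first verify that the safety guarantee [1, Thm. 1] is retained.

**Theorem 1.** Let Assumption 2 hold and let $\mathcal P(x_0,r)$ be feasible. For either update, either protocol and every loss sequence, all problems in Algorithm 1 are feasible, and $x_t\in\mathcal X$, $u_t\in\mathcal U$ for all $t\ge0$. This also holds for a time-varying reference.

*Proof.* We show by induction that $\pi_t$ is admissible at $x_t$ and that $\hat\pi$ is admissible at $\hat x$. Step 1 copies an admissible pair, and shifts preserve admissibility. In step 3, $\hat\pi$ certifies feasibility, and $\pi^+$ is admissible at $\hat x$. If $\pi^+$ is accepted, then $\hat x=x_t$ by Proposition 4(i). Admissibility implies the constraints and does not involve $r$. ∎

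We now state the main result.

**Theorem 2.** Let Assumption 2 hold, let $r$ be constant, and let $\mathcal P(x_0,r)$ be feasible. Put $J_0=J(x_0,\pi_0)$ and choose a positive $\bar J\ge J_0$. Use the line-search update with any division $H$, any $n\ge1$ and either protocol. Then, for every loss sequence and all $t\ge0$,
$$\|x_t-x^*\|^2\le\frac4\mu\,\rho^{a_t}J_0, \tag{13}$$
where
$$\rho=(1-\eta)^{1/\lceil(h+1)/n\rceil}<1,\qquad\eta=\frac{\beta^2}{33\kappa^2(h+3)}.$$
In particular, $x_t\to x^*$ under Assumption 1 with the cautious protocol, and under (2) with either protocol.

*Proof.* Put $\pi_0^-=\pi_0$ and define
$$J_t=J(x_t,\pi_t^-),\qquad\Delta_t=J_t-J(x_t,\pi_t).$$
Let $\ell_t$ be the first stage cost of $\pi_t$ at $x_t$. By Proposition 4(i), $\pi_t$ is either $\pi_t^-$ or its line-search update at $x_t$. Hence $\Delta_t\ge0$, and (9) gives
$$J_t-J_{t+1}=\Delta_t+\ell_t\ge0. \tag{14}$$
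So $J_t\le\bar J$, and Proposition 3 applies at every acceptance.

We first bound the transient cost by the decrease $D_t=J_t-J_{t+h+1}$. Index the entries of all sequences $y$ by absolute time, and let
$$d_j=y(x_j,\pi_j)-y(x_j,\pi_j^-),$$
padded with zeros before time $j$. By (11), $\|d_j\|^2\le\Delta_j$. A shift does not change the remaining entries of $y$. Hence, for $t\le j\le t+h$, entry $j$ of
$$y(x_t,\pi_t^-)+d_t+\dots+d_{t+h}$$
is the first entry of $y(x_j,\pi_j)$, whose squared norm is $\ell_j$.

Let $\tilde y$ consist of the first $h+1$ entries of $y(x_t,\pi_t^-)$. The triangle inequality, Cauchy–Schwarz and (14) give
$$\|\tilde y\|\le\Big(\sum_{j=t}^{t+h}\ell_j\Big)^{1/2}+\sum_{j=t}^{t+h}\Delta_j^{1/2}\le\sqrt{(h+2)D_t}.$$
By (7) and $P\preceq\kappa Q$,
$$E(x_t,\pi_t^-)\le\kappa\|\tilde y\|^2\le\kappa(h+2)D_t. \tag{15}$$

Now let a packet be accepted at time $t\ge1$. From (12), (15) and $\Delta_t\le D_t$ we obtain $J_t\le D_t/\eta$, that is,
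$$J_{t+h+1}\le(1-\eta)J_t. \tag{16}$$

Let $t_1<t_2<\cdots$ be the positive acceptance times, and put $M=\lceil(h+1)/n\rceil$. These times are at least $n$ apart, so $t_{k+M}\ge t_k+h+1$. By (14) and (16), $J_{t_{k+M}}\le(1-\eta)J_{t_k}$. For $a_t\ge1$ it follows that
$$J_t\le(1-\eta)^{\lfloor(a_t-1)/M\rfloor}J_0\le(1-\eta)^{a_t/M-1}J_0\le2\rho^{a_t}J_0.$$
The final bound also holds for $a_t=0$. With (8), this proves (13). The convergence claims follow from Proposition 4(ii) and (iii). ∎

By compactness, one value of $\bar J$, and hence of $\rho$, serves all feasible initial states for a given $r$. Moreover, if $\|x_0-x^*\|_P\le\varepsilon$, then Proposition 1 and (8) give $J_0\le\kappa b\|x_0-x^*\|_P^2$. Thus (13) also proves stability of $x^*$, uniformly over loss sequences.

For random losses, any positive success probability gives an exponential rate in time.

**Corollary 1.** In the setting of Theorem 2, suppose that in each round the event $\gamma_{t-1}=\theta_t=1$ has conditional probability at least $p>0$, given the earlier rounds. Then
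$$\mathbb E\|x_t-x^*\|^2\le\frac4\mu\big(1-p(1-\rho)\big)^{\lfloor t/n\rfloor}J_0.$$

*Proof.* By Proposition 4(ii), each round multiplies $\rho^{a_t}$ by a factor whose conditional mean is at most $1-p(1-\rho)$. Take iterated expectations in (13). ∎

We next ask when the line search can be omitted. The positive part of the answer adapts a standard long-horizon estimate [15] to tracking with arbitrary gaps between updates.

**Theorem 3.** Let Assumption 2 hold, let $r$ be constant, and let $\mathcal P(x_0,r)$ be feasible. Choose a positive $\bar J\ge V(x_0)$ and put $\Gamma=\kappa\max\{b,\bar J/\varepsilon^2\}$. Suppose that
$$\max\{h,n\}\ge\Gamma\ln(2\Gamma^2). \tag{17}$$
Then the direct update satisfies, for either protocol and every loss sequence,
$$\|x_t-x^*\|^2\le\frac{2\kappa}\mu\Big(1-\frac{\beta^2}{4\kappa\Gamma}\Big)^{a_t}V(x_0).$$

*Proof.* Let $t$ and $t+d$ be consecutive acceptance times, so that $d\ge n$, and assume inductively that $V(x_t)\le\bar J$. Along the optimal plan $\pi_t$, define
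$$G_k=\sum_{j=k}^{h-1}\ell(j)+W(x(h),z),\qquad0\le k\le h.$$

We claim that $G_k\le\Gamma\ell(k)$ for $k<h$. If $\|e(k)\|_P\le\varepsilon$, switching to (3) at step $k$ is admissible, so optimality and (6) give $G_k\le b\kappa\ell(k)$. Otherwise $\ell(k)\ge\varepsilon^2/\kappa$ and $G_k\le\bar J$, which also gives the claim.

Put $\alpha=1-1/\Gamma$. The claim gives $G_{k+1}\le\alpha G_k$, so $\|e(h)\|_P^2\le\kappa\alpha^hG_0$ by (5). After step $h$, the law (3) multiplies $\|e(k)\|_P^2$ by at most $1-1/\kappa\le\alpha$ per step. With $k'=\max\{h,d\}$, condition (17) yields
$$\|e(k')\|_P^2\le\kappa\alpha^{k'}G_0\le\frac{\kappa G_0}{2\Gamma^2}\le\varepsilon^2.$$

The plan $S^d\pi_t$ is admissible at $x_{t+d}$. Its stages $d,\dots,k'-1$, if there are any, cost at most $G_1$. The rest of its cost is bounded by (6), applied at $x(k')$. Hence
$$V(x_{t+d})\le\alpha G_0+\frac{b\kappa}{2\Gamma^2}G_0+\Phi(z)\le V(x_t)-\frac{G_0}{2\Gamma}.$$

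Since $V(x_t)\ge\Phi(z)$, Proposition 2 shows that either $\Phi(z)=0$ or $\beta^2\tau\Phi(z)<\|e(0)\|_P^2\le\kappa G_0$. In both cases $V(x_t)\le2\kappa\beta^{-2}G_0$. Therefore
$$V(x_{t+d})\le\Big(1-\frac{\beta^2}{4\kappa\Gamma}\Big)V(x_t),$$
which closes the induction. At an arbitrary time $t$, (8) and (9) give $J(x_t,\pi_t)\le\kappa V(x_{s_t})$, and the result follows from (8). ∎

Since $\Gamma$ does not depend on $n$, every division satisfies (17) once the communication rate is low enough. The next theorem shows that, in the range $n\le h$, no condition on $H$ and $n$ alone can replace uniformity.

**Theorem 4.** Let $H$ be non-uniform and let $1\le n\le h$. There are a controllable single-input plant of order at most three and weights satisfying Assumption 2, with $K$ the LQR gain, for which the following holds. For any $\mathcal X,\mathcal U,\sigma$ as above, with $r=0$ and no packet loss, there are arbitrarily small feasible initial states from which the direct update gives $x_t\not\to0$.

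*Proof.* Let $i\ge2$ be the length of the first coarse step. If $i=2$, take $C=-1$ and $g=1$. Otherwise let $C$ be the planar rotation by $2\pi/i$, and let $g=(1,0)$. In both cases $(C,g)$ is controllable and
$$I+C+\dots+C^{i-1}=0. \tag{18}$$
Write $x=(\xi,w)$ with $\xi$ scalar, and for $\omega\ge1$ set
$$A=\begin{bmatrix}2&0\\0&C\end{bmatrix},\quad B=\begin{bmatrix}1\\g\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&\omega I\end{bmatrix},\quad R=1,\quad T=I.$$
The two blocks of $A$ have disjoint spectra, so $(A,B)$ is controllable. Let $K$ and $P$ be the LQR gain and cost matrix. Comparison with the case $\omega=1$ gives $P=O(\omega)$.

By (18), an input held over the first coarse step has no effect on $w$ at the next node. For large $\omega$, the optimizer will therefore postpone its action to a step that is never executed.

Consider first the problem without inequality constraints, retaining only the dynamics and the steady-state equation. At $x=0$, zero cost forces $\bar x=0$, then $\bar u=0$, and then zero inputs. The problem is therefore strictly convex, and its solution is linear in $x$. Let $\Psi$ be the resulting matrix with $x(n)=\Psi x$.

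*Instability for large $\omega$.* Start from $x=(1,0)$. Choose $z=0$ and all inputs zero, except for the value $-2^{h+i}/(2^i-1)$ on the first coarse step. By (18), $w$ vanishes at every node, and the whole state vanishes after that step. The cost of this candidate is independent of $\omega$.

The optimal solution thus satisfies $\omega\|w(k)-\bar w\|^2=O(1)$ for $0\le k\le h$. Since $w(0)=0$, we get $\bar w\to0$ and $w(k)\to0$ as $\omega\to\infty$. The identity
$$gu(k)=w(k+1)-Cw(k),\qquad k<h, \tag{19}$$
gives $u(k)\to0$. As $n\le h$, it follows that $\Psi(1,0)\to(2^n,0)$.

Next start from a fixed state $(0,w)$. Zero inputs and $z=0$ cost $O(\omega)$, so at the optimum $w(k)-\bar w$ is bounded for $k\le h$. The case $k=0$ bounds $\bar w$, and (19) then bounds the first $h$ inputs. Hence $\Psi$ is bounded as $\omega\to\infty$, and each of its limit points has the eigenvalue $2^n$. Fix $\omega$ such that $\Psi$ has spectral radius above one.

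*A bounded orbit that does not converge.* Replace $A$ by $\zeta A$ with $\zeta\in[0,1]$, and recompute $K$, $P$ and $\Psi$. The pair $(\zeta A,B)$ is stabilizable throughout and controllable for $\zeta>0$. So the stabilizing Riccati solution is continuous in $\zeta$, and $[\zeta A-I\ \ B]$ has full row rank. Together with strict convexity, this makes the KKT matrix invertible and continuous. Thus $\Psi$ is continuous in $\zeta$.

At $\zeta=0$, all optimal inputs equal $\bar u$, and $x(n)=\bar x=B\bar u$ minimizes $\|x-\bar x\|_Q^2+\|\bar x\|^2$ over the range of $B$. Hence
$$\Psi=\frac{BB^\top Q}{B^\top(Q+I)B},$$
which has spectral radius below one. For some $\zeta\in(0,1)$, the matrix $\Psi$ therefore has an eigenvalue of modulus one. We take this plant.

There is then a real vector $v$ whose orbit $\Psi^jv$ is bounded and bounded away from zero. For small $\delta>0$, the unconstrained solution at every point $\delta\Psi^jv$ satisfies all constraints, by Proposition 1 and because the origin is interior. It is then the unique solution of $\mathcal P$. From $x_0=\delta v$ the closed loop gives $x_{jn}=\delta\Psi^jv\not\to0$. ∎

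### E. Terminal constraint at the end of the horizon

Because $\mathcal P$ imposes $\Omega$ at step $h$, the coarse tail does not enlarge its feasible set beyond that of the uniform horizon $[h]$. The line search allows this constraint to be moved, in the spirit of the stored fallback sequence of [10].

Define plans, admissibility, $S$, $E$ and $J$ as for the uniform horizon $[L]$. Let $\mathcal P_L(x,r)$ minimize $G+\Phi$ over the admissible plans that are constant on each step of $H$. Here $G$ now denotes the multi-horizon cost of the plan: the sum of $i_k\ell_z$ over the $N$ grid nodes, plus $\|e(L)\|_P^2$. This problem still has $N$ input variables, but it enforces the state constraints at all $L$ instants.

The cloud sends these $N$ inputs together with $z^\circ$, $\lambda^*$ and $q_t$. The actuator maintains its plan of length $L$, which requires the model, and forms (10) itself. If $\mathcal P_L$ is infeasible, the cloud sends $\lambda^*=0$.

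**Theorem 5.** Let Assumption 2 hold, let $r$ be constant, and let $\mathcal P_L(x_0,r)$ be feasible. Then this variant satisfies the constraints for every loss sequence. The conclusions of Theorem 2 and Corollary 1 hold with $L$ in place of $h$ and with adjusted constants $\varepsilon,b,\kappa$.

*Proof.* Shifts and convex combinations preserve admissibility, so the constraints hold as in Theorem 1.

The proofs of Propositions 2 and 3 use only two properties of the optimization problem. The first is $E\le\kappa G$ for its solution. Within a grid step, all errors are linear functions of the state and input errors at the start of the step. So this property holds after enlarging $\kappa$.

The second is the existence, for $z\in\mathcal Z$ and $\|x-\bar x\|_P\le\varepsilon$, of a feasible plan with steady state $z$ and $G\le b\|x-\bar x\|_P^2$. The constant input $\bar u$ produces the errors $A^k(x-\bar x)$, $k\le L$. It provides such a plan for small $\varepsilon$ and large $b$; the terminal constraint follows from Proposition 1 for the uniform horizon.

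If $\mathcal P_L$ is infeasible, Proposition 2 places us in the first case of the proof of Proposition 3. There (11) and (12) hold with $\Delta=0$. The proofs of Theorem 2 and Corollary 1 now apply unchanged. ∎

Recursive feasibility of $\mathcal P_L$ is neither claimed nor needed.

## VI. Examples

### A. Geometric rate and network assumption

Take $A=B=Q=1$, $R=T=2$, $r=0$ and a uniform division. The LQR data are $P=2$ and $K=1/2$. For small $x>0$, the solution of $\mathcal P(x,0)$ has $\bar x=x/2$ and follows (3), so the state decreases monotonically toward $\bar x$. Induction over the accepted packets gives, for small $x_0>0$,
$$x_t\ge2^{-a_t-1}x_0.$$
Hence the decay in (13) cannot in general be faster than geometric in $a_t$. By Proposition 4(iii), Assumption 1 is also necessary for the cautious protocol to converge in this example.

Now let $n=1$, and suppose that after the initial exchange both links deliver exactly at odd times. The optimistic protocol accepts $U_1$ and nothing afterwards. Then $x_t\ge x_0/4$ for all $t$, although half of all packets arrive. The cautious protocol accepts $U_3,U_5,\dots$ and converges exponentially. On other patterns, such as a lossless downlink with a lossy uplink, the optimistic protocol accepts more packets. The bound (13) covers both.

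### B. Feasible initial states

Consider the double integrator $\xi_{t+1}=\xi_t+v_t$, $v_{t+1}=v_t+u_t$ with $|u_t|\le1$. Its steady states have $\bar v=\bar u=0$. Membership in $\Omega$ implies $|Ke|\le1$ and $|KA_Ke|\le1$ for $e=x-\bar x$.

The pair $(K,A_K)$ is observable, since an unobservable eigenvalue of $A_K$ would be an eigenvalue of $A$ and thus equal to one. So $|v|\le c_K$ on $\Omega$, with $c_K$ independent of $\mathcal X$ and $H$. Feasibility of $\mathcal P(x_0,r)$ therefore requires $|v_0|\le h+c_K$.

In contrast, the constant input $-v_0/L$ stops the plant in $L$ steps. For $\xi_0=0$ and sufficiently large $\mathcal X$, Theorem 5 thus covers all $|v_0|\le L$. For the division $[5,4,3,2]$ tested in [1], $h=5$ and $L=30$, and a packet carries $14$ inputs instead of $5$.

## VII. Conclusions

For disturbance-free linear plants, we have shown that (i) packetized MH-MPC with the direct update can fail to track for every non-uniform division, although it converges above a plant-dependent threshold; (ii) a scalar line search gives geometric convergence in the number of accepted packets, for every division and rate; and (iii) a cautious protocol removes the need for back-to-back transmissions.

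The constants have not been optimized, and we have not evaluated the method experimentally. Disturbances, which might be treated with the tubes of [3], and model mismatch remain to be studied.
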